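# Objectivity of observables in linear optics: an energy-independent bound for Gaussian dynamics and an energy threshold for arbitrary environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the emergence of objectivity of observables in infinite dimensions deteriorate as the energy of the system grows. We ask whether this dependence is real for linear optical dynamics, and find that the answer depends on the state of the environment. For every Gaussian channel from $n$ modes to $N$ fragments, a single Gaussian measurement reproduces the channels of all the observers, with errors $\epsilon_j$ in the unconstrained diamond norm obeying $\sum_j\min\{1,\epsilon_j\}\le 2n$. The constant is optimal for $N\ge 2n$. We then consider a single mode with mean photon number at most $E\geq 1$, sent through an $N$-splitter whose other ports are in an arbitrary joint state. Objectivity emerges uniformly over these states if and only if $N/E\to\infty$. For $N\geq3$ and sufficiently large energies, the same splitter can give all its observers, simultaneously, almost perfect entanglement of arbitrarily large dimension with independent references.

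## 1. Introduction

Observers usually learn about a quantum system by collecting pieces of its environment. Quantum Darwinism [1] attributes the classical appearance of the system to the fact that many observers do so at once. Brandão, Piani and Horodecki [2] proved that one part of this picture holds for every dynamics. When the fragments are numerous, most observers receive approximately what they would receive if the system had been measured once and the outcome handed to them. This property is called *objectivity of observables*.

The bound of [2] depends on the dimension of the system, as do its improvements [5, 6]. Knott *et al.* [3] and Colafranceschi, Lami, Adesso and Tufarelli [4] treated infinite dimensions by constraining the energy. The authors of [4] tested their bound on an optical $N$-splitter with vacuum in the unused ports. For mean photon number at most $E$, with $E\geq 2/N$, they placed the error between
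$$\frac1{2N}\qquad\text{and}\qquad O\big((E^6/N)^{1/15}\big).\tag{1}$$
They also noted that other environment states turn each output into a general attenuator.

The energy appears on only one side of (1). Does a brighter system really need more observers before it looks classical, when the coupling is linear? We answer this question in two steps.

First, for Gaussian dynamics the energy plays no role. We prove a sum rule in the unconstrained diamond norm that involves only the number of modes of the system (Section 2). The vacuum $N$-splitter saturates it (Section 3). The closest earlier result is the Gaussian de Finetti theorem of Lami, Khatri, Adesso and Wilde [7]: a $k$-extendible Gaussian state of $n_A+n_B$ modes is within $2(n_A+n_B)/k$ of the separable states in trace norm. That theorem concerns one marginal of a symmetric state. Here the observers may all be different, the measurement must be common to them, and their numbers of modes do not enter.

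Second, the energy does matter once the environment of the $N$-splitter may be non-Gaussian. In the worst case, objectivity sets in at $N$ of order $E$ (Section 4). Non-Gaussian environments are known to restore quantum communication through a lossy beam splitter [8], and grid states [9] can make the transmission perfect [10, 11]. We use the same mechanism, in which the environment absorbs a lattice of displacements. The new difficulty is that one input mode and one environment state must serve all $N$ outputs together.

Proofs are outlined in the main text and given in full in the Appendices.

## 2. An energy-independent objectivity bound for Gaussian dynamics

Let $\Lambda$ be a channel from a system $A$ to fragments $B_1,\dots,B_N$, and let $\Lambda_j$ be its marginal on $B_j$. We compare the $\Lambda_j$ with measure-and-prepare channels
$$\mathcal E_j(\rho)=\int \mathrm{Tr}[\rho\,M(dz)]\ \tau_{j,z},\tag{2}$$
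where the POVM $M$ does not depend on $j$. The diamond norm is
$$\|\Gamma\|_\diamond=\sup_{\rho_{CA}}\|(\mathrm{id}\otimes\Gamma)(\rho_{CA})\|_1 ,$$
so two channels are at distance at most $2$. We write $\|\cdot\|_{\diamond E}$ when the supremum is restricted to states with mean photon number at most $E$ on $A$ [12].

We recall the Gaussian formalism [13]. The quadratures $R$ satisfy $[R,R^T]=i\Omega$, and $\chi_\rho(\xi)=\mathrm{Tr}\,\rho\, e^{i\xi^TR}$. The vacuum has covariance matrix $I$, and a real symmetric $\beta$ is a covariance matrix if and only if $\beta\ge i\Omega$. Up to output displacements, which do not affect our statements, a Gaussian channel $(X,Y)$ acts as
$$\chi_\rho(\xi)\mapsto\chi_\rho(X^T\xi)\,e^{-\xi^TY\xi/4}.$$
Here $X$ is real, $Y$ is real symmetric, and complete positivity is equivalent to
$$Y+i\Omega-i\Theta\ge0,\qquad \Theta:=X\Omega_AX^T.\tag{3}$$
From now on $\Omega$ denotes the symplectic form of the output.

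**Theorem 1.** *Let $\Lambda$ be a Gaussian channel from $n$ modes to $N$ fragments, each with finitely many modes. There are a Gaussian POVM $M$ and Gaussian states $\tau_{j,z}$ such that*
$$\sum_{j=1}^N\min\big\{1,\ \|\Lambda_j-\mathcal E_j\|_\diamond\big\}\le 2n.\tag{4}$$

*Outline of the proof.* A Gaussian measurement with noise matrix $G\ge i\Theta$ uses up part of the noise $Y$. It leaves $\beta_j=Y_j-G_j$ for the state prepared on $B_j$, where $Y_j$ and $G_j$ are diagonal blocks. The simulation is exact if $\beta_j$ obeys the uncertainty principle.

When $\beta_j$ is positive definite, we show that the error is at most $\sum_k(1-\nu_k)_+$, where the $\nu_k$ are its symplectic eigenvalues. To control the total violation we test the $\beta_j$ against local quadratic Hamiltonians. Since $\Theta$ has rank at most $2n$, at most $n$ collective modes contribute. The best test depends on $G$, and the best $G$ depends on the test, so we close the argument with Brouwer's theorem. See Appendix A. ∎

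Counting the large terms in (4) gives a bound in the form used in [2–4].

**Corollary 2.** *In the setting of Theorem 1, let $0<\delta<1$ and $\delta N>2n$. Then at least $(1-\delta)N$ fragments satisfy*
$$\|\Lambda_j-\mathcal E_j\|_\diamond\le\frac{2n}{\delta N}.$$
*For each integer $r\ge3$, at most $rn-1$ fragments have error larger than $2/r$.*

The same measurement works for all $\delta$ and $r$. No bound is assumed on the energy, squeezing or temperature of the system or its environment.

## 3. Optimality of the bound: the vacuum $N$-splitter

Let $\mathcal L_\eta$ be the pure loss channel with transmissivity $\eta$.

**Proposition 3.** *For $0<\eta<1$, $E>0$ and every entanglement-breaking channel $\mathcal E$,*
$$\|\mathcal L_\eta-\mathcal E\|_{\diamond E}\ge \frac{2\eta E}{E+1},\qquad\text{and hence}\qquad \|\mathcal L_\eta-\mathcal E\|_\diamond\ge2\eta .$$

The value $2\eta$ is closely related to known results on the entanglement and the simulation of pure loss [14]. A short direct proof is in Appendix B.

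Given $N\ge2n$, send each of $n$ modes through its own balanced vacuum splitter, with at least two ports each and $N$ ports in total. A splitter with $r$ ports has marginals $\mathcal L_{1/r}$, so it contributes at least $2$ to the left side of (4). Thus **the constant $2n$ is optimal**, even if each observer may use a different, non-Gaussian measurement. Taking $n$ splitters with $r$ ports each shows that the value $2/r$ in Corollary 2 cannot be lowered.

For the model of [4] and $N\geq 3$, Theorem 1 and Proposition 3 show that the optimal error in the unconstrained norm is exactly $2/N$. The optimal error in (1) therefore lies between $2E/((E+1)N)$ and $2/N$.

## 4. The $N$-splitter with an arbitrary environment

We now keep the $N$-splitter and let its $N-1$ unused input ports be in any joint state $\sigma$. Call the resulting channel $\Lambda^\sigma$. In the Heisenberg picture the output quadratures are
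$$\sqrt N\,q_j=q+x_j,\qquad \sqrt N\,p_j=p+y_j,\tag{5}$$
where $q,p$ belong to $A$ and $x_j,y_j$ act on the environment. The commutation relations of the outputs give
$$[x_j,x_k]=[y_j,y_k]=0,\qquad [x_j,y_k]=i(N\delta_{jk}-1).\tag{6}$$
The worst-case error is
$$\Delta_N(E):=\sup_\sigma\ \inf_{M,\tau}\ \frac1N\sum_{j=1}^N\|\Lambda^\sigma_j-\mathcal E_j\|_{\diamond E}.$$

**Theorem 4.** *For $N\ge2$ and $E\ge1$,*
$$\frac19\min\Big\{1,\frac EN\Big\}\ \le\ \Delta_N(E)\ \le\ 5\Big(\frac EN\Big)^{1/4}.\tag{7}$$
*In particular, $\Delta_N(E)\to0$ if and only if $N/E\to\infty$. Moreover, at fixed $E$ and as $N\to\infty$,*
$$\Delta_N(E)\ge(1-o(1))\,\frac{E\ln N}{N}.\tag{8}$$

*Outline of the proof.* For the upper bound, we simulate the channel by teleportation through a resource state of Schmidt rank $d$. We then replace the output of the resource state by a separable one. The two steps cost $O(\sqrt{E/d})$ and $\sqrt{d/N}$.

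For the lower bounds we use an arithmetic coincidence. On a phase-space lattice of cell area $2\pi/(N+1)$, the commutators (6) matter only modulo $N+1$. They then agree with those of certain Weyl operators on $N+1$ systems of dimension $N+1$. The environment can therefore imitate the totally antisymmetric state of these systems, which is the standard obstruction to de Finetti theorems [15]. An input with $O(N)$ photons resolves the lattice. See Appendix C. ∎

The upper bound holds for every single-mode-input channel obtained from a Gaussian unitary and an arbitrary environment state. For this class it improves on the general bound in (1), in both $E$ and $N$. By (8), the rate $1/N$ of the vacuum splitter is not the worst case, even at fixed energy.

At large energy, objectivity fails as strongly as it can.

**Theorem 5.** *Let $N\ge3$, $r\ge1$ and $\varepsilon>0$, and put $D=(N-1)^r$. There exist an environment state $\sigma$, $D$-dimensional references $C_1,\dots,C_N$, an input state on $C_1\cdots C_NA$, and local decoding channels on the $B_j$, with the following property. For every $j$, the reference $C_j$ and the decoded output of $B_j$ have fidelity at least $1-\varepsilon$ with a maximally entangled state of dimension $D$. The input and $\sigma$ have finite mean photon number. Consequently*
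$$\lim_{E\to\infty}\Delta_N(E)=2.$$

*Outline of the proof.* We use grids at geometrically separated scales and assign $r$ scales to each observer. Displacements at different scales commute either exactly or almost exactly. Hence the environment can approximately absorb all of them at once. See Appendix D. ∎

This does not conflict with no-cloning, because the observers receive different subsystems of the same mode.

## 5. Conclusions and outlook

Under Gaussian dynamics, the number of observers needed for objectivity is set by the number of modes of the system. For the $N$-splitter with an arbitrary environment, it is set by the number of photons. An energy constraint is thus unnecessary in the first case and indispensable in the second.

Three points remain open.

- We do not know whether the cap at $1$ in (4) can be removed. Without it, Theorem 1 gives $4n$ in place of $2n$.
- The bounds (7) locate the threshold but do not determine the rate of decay beyond it.
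- The environment states in our lower bounds depend on the parameters and may be entangled across ports. Their energy is finite, but we have not bounded it. Independent ports or a limited environment energy may lead to a smaller threshold.

## Appendix A. Proof of the Gaussian sum rule

A subscript $j$ denotes the diagonal block belonging to $B_j$, and $X_j$ denotes the corresponding rows of $X$. A subscript $J$ has the same meaning for a set of fragments. Thus $\Lambda_j=(X_j,Y_j)$ and $\Omega=\bigoplus_j\Omega_j$. A bar denotes entrywise complex conjugation, and $|K|=(K^\dagger K)^{1/2}$.

For real $\beta\ge0$, the symplectic eigenvalues $\nu_1\le\nu_2\le\cdots$ are the singular values of $\beta^{1/2}\Omega\beta^{1/2}$, with each pair counted once. Define
$$\varphi(\beta):=\sum_k(1-\nu_k)_+ .$$
This function is continuous and additive over the blocks of a block-diagonal matrix. It is at least $1$ when $\beta$ is singular.

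We use the following identity twice. For a complex vector $\ell$, let $T$ be the real matrix with the two columns $\mathrm{Re}\,\ell$ and $-\mathrm{Im}\,\ell$. Then
$$\ell\ell^\dagger=TT^T+i\,T\Omega_0T^T,\qquad\Omega_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{A1}$$

### A.1. The error of one observer

**Lemma A1.** *Let $(X,Y)$ be a Gaussian channel. Let $G\ge i\Theta$ be real symmetric, and suppose that $\beta:=Y-G>0$. Then there is a covariance matrix $\beta'\ge i\Omega$ such that $\|(X,Y)-(X,G+\beta')\|_\diamond\le\varphi(\beta)$.*

*Proof.* Put $P=Y+i\Omega-i\Theta\ge0$ and $L=\beta-i\Omega$. Since $G\geq i\Theta$, we have
$$P\ge\beta+i\Omega,\tag{A2}$$
and so $P+L\ge2\beta>0$. We can therefore diagonalise $P$ and $L$ by a common congruence. That is, there are a basis $(v_k)$ and numbers $\pi_1\ge\pi_2\ge\dots\ge0$ with
$$P=\sum_k\pi_kv_kv_k^\dagger,\qquad L=\sum_k(1-\pi_k)v_kv_k^\dagger .$$
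Set $\mu_k=1-1/\pi_k$ if $\pi_k>1$, and $\mu_k=0$ otherwise. Define
$$Q=\sum_k\mu_k\pi_kv_kv_k^\dagger,\qquad\beta'=\beta+Q+\bar Q.$$
Then $L+Q\ge0$ and $\bar Q\geq0$, so $\beta'\ge i\Omega$.

Apply (A1) to $\ell_k=\sqrt{\pi_k}\,v_k$. The real and imaginary parts of $P$ give
$$Y=\sum_kT_kT_k^T,\qquad\Omega=\Theta+\sum_kT_k\Omega_0T_k^T.$$
By (3), the pair $((X,T_1,T_2,\dots),0)$ is a Gaussian channel whose input is $A$ together with one ancillary mode for each $k$. With the ancillas in the vacuum, it gives $(X,Y)$. With ancilla $k$ in a thermal state of mean photon number $\mu_k$, it gives $(X,Y+Q+\bar Q)=(X,G+\beta')$.

This product of thermal states is a mixture in which the vacuum has weight $w=\prod_k(1+\mu_k)^{-1}$. Hence the diamond distance between the two channels is at most $2(1-w)$.

It remains to bound $w$. Fix $k$ with $\pi_k>1$. The matrix
$$L+\mu_kP=\sum_l(1-\pi_l/\pi_k)\,v_lv_l^\dagger$$
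has at least $k$ nonpositive eigenvalues. By (A2), so does the smaller matrix $(1+\mu_k)\beta-(1-\mu_k)i\Omega$. By Williamson's theorem, the latter is congruent to a matrix with eigenvalues $(1+\mu_k)\nu_l\pm(1-\mu_k)$. Since $0<\mu_k<1$, it follows that
$$\nu_k\le\frac{1-\mu_k}{1+\mu_k}<1,\qquad\text{and so}\qquad\frac1{1+\mu_k}\ge\frac{1+\nu_k}2 .$$
Therefore $w\ge\prod_{\nu_k<1}\big(1-\tfrac12(1-\nu_k)\big)\ge1-\tfrac12\varphi(\beta)$. ∎

### A.2. Choosing the common measurement

The next inequality is in the spirit of Caves's noise bound for linear amplifiers [16].

**Lemma A2.** *Suppose that (3) holds and that $\Theta$ has rank at most $2n$. Let $S>0$ be real, with $\|S^{1/2}\Omega S^{1/2}\|_\infty\le1$. Put*
$$G(S):=S^{-1/2}\,\big|S^{1/2}\Theta S^{1/2}\big|\,S^{-1/2}.$$
*Then $G(S)$ is real, $G(S)\geq0$, $G(S)\ge i\Theta$, and*
$$\mathrm{Tr}\,S\big(Y-G(S)\big)\ge\|S^{1/2}\Omega S^{1/2}\|_1-4n.$$

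*Proof.* Put $K=S^{1/2}\Omega S^{1/2}$ and $K'=S^{1/2}\Theta S^{1/2}$. The first three claims hold because $|K'|$ is real and positive semidefinite, and $|K'|\ge iK'$. Also $\mathrm{Tr}\,SG(S)=\|K'\|_1$.

By (3) and its complex conjugate, $Y\ge\pm i(\Omega-\Theta)$. Hence $\mathrm{Tr}\,SY\ge\|K-K'\|_1$.

Mirsky's inequality [17] states that $\|K-K'\|_1\ge\sum_k|s_k(K)-s_k(K')|$, where the singular values $s_k$ are in decreasing order. Since $s_k(K')=0$ for $k>2n$,
$$\|K-K'\|_1\ge\|K'\|_1+\|K\|_1-2\sum_{k\le2n}s_k(K)\ge\|K'\|_1+\|K\|_1-4n.\qquad∎$$

**Lemma A3.** *For a Gaussian channel as in Theorem 1, there are a set $J$ of fragments and a real symmetric matrix $G_J\ge i\Theta_J$ such that $Y_j-G_j>0$ for all $j\in J$, and*
$$(N-|J|)+\sum_{j\in J}\varphi(Y_j-G_j)\le2n.$$

*Proof.* Let $m$ be the total number of output modes. Fix $0<\lambda<1$, and define
$$t(\nu)=\frac{\lambda}{\lambda+(\nu-1)_+}\in(0,1].$$
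Let $\mathcal B$ be the set of real symmetric block-diagonal matrices $\beta=\bigoplus_j\beta_j$ with $\lambda I\le\beta\le\max\{1,\|Y\|_\infty\}I$. This set is compact and convex. For $\beta\in\mathcal B$, put
$$H=\beta^{1/2}\Omega\beta^{1/2},\qquad S(\beta)=\beta^{-1/2}\,|H|\,t(|H|)\,\beta^{-1/2}.$$
The matrix $S=S(\beta)$ is real, positive definite, block diagonal and continuous in $\beta$. It satisfies $\mathrm{Tr}\,S\beta=2\sum_k\nu_kt(\nu_k)$.

Since $\beta^{-1/2}\Omega\beta^{-1/2}=-H^{-1}$, the matrix $S\Omega$ is similar to $-|H|\,t(|H|)H^{-1}$. The antisymmetric matrix $S^{1/2}\Omega S^{1/2}$ therefore has singular values $t(\nu_k)$, each appearing twice. In particular, Lemma A2 applies to $S$.

Consider the map
$$\beta\mapsto\bigoplus_j\max\{Y_j-G(S(\beta))_j,\ \lambda\},$$
where the maximum is taken by functional calculus. It is continuous, and it sends $\mathcal B$ into itself because $G(S)\ge0$. By Brouwer's theorem it has a fixed point $\beta^\lambda$. Write $S=S(\beta^\lambda)$ and $G^\lambda=G(S)$.

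We have $\beta^\lambda_j\ge Y_j-G^\lambda_j$, and $S$ is block diagonal. Lemma A2 then gives
$$2\sum_k\nu_kt(\nu_k)=\mathrm{Tr}\,S\beta^\lambda\ \ge\ \mathrm{Tr}\,S(Y-G^\lambda)\ \ge\ 2\sum_kt(\nu_k)-4n.$$
Now $t(\nu)=1$ for $\nu\le1$, while $t(\nu)(\nu-1)\le\lambda$ for $\nu>1$. Hence
$$\sum_j\varphi(\beta_j^\lambda)\le2n+m\lambda .$$

Let $\lambda\to0$ along a sequence for which $\beta^\lambda$ converges to some $\beta\ge0$. By continuity, $\sum_j\varphi(\beta_j)\le2n$. Let $J=\{j:\beta_j>0\}$. Each $j\notin J$ contributes at least $1$ to this sum.

For $j\in J$, all eigenvalues of $\beta_j^\lambda$ eventually exceed $\lambda$, so $\beta_j^\lambda=Y_j-G_j^\lambda$. The principal submatrices $G^\lambda_J$ are thus positive semidefinite with bounded diagonal blocks. Any limit point $G_J$ satisfies $G_J\ge i\Theta_J$, and $Y_j-G_j=\beta_j$ for $j\in J$. ∎

### A.3. Proof of Theorem 1

Take $J$ and $G_J$ from Lemma A3. Write $G_J-i\Theta_J=\sum_k\ell_k\ell_k^\dagger$ and apply (A1). Introduce ancillary modes in the vacuum, with quadratures $R_k$.

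The components of $X_JR_A+\sum_kT_kR_k$ commute with one another, because $\Theta_J+\sum_kT_k\Omega_0T_k^T=0$. Measuring them jointly defines a Gaussian POVM on $A$. Its outcome $z=(z_j)_{j\in J}$ has characteristic function $\chi_\rho(X_J^T\xi)\,e^{-\xi^TG_J\xi/4}$.

For $j\in J$, prepare on $B_j$ the Gaussian state with mean $z_j$ and the covariance matrix $\beta_j'$ given by Lemma A1. The resulting channel is $\mathcal E_j=(X_j,G_j+\beta'_j)$, and its error is at most $\varphi(Y_j-G_j)$. For $j\notin J$, prepare the vacuum. The corresponding term in (4) is at most $1$. Lemma A3 now gives (4). ∎

## Appendix B. Proof of Proposition 3

The channel $\mathcal L_y$ has Kraus operators
$$K_k^y=\sum_{l\geq0}\binom{l+k}{k}^{1/2}y^{l/2}(1-y)^{k/2}\,|l\rangle\langle l+k|,\qquad k\ge0.$$
The vectors $|K^y_k\rangle\!\rangle=\sum_l|l\rangle\otimes K_k^y|l\rangle$ are mutually orthogonal and have squared norm $1/(1-y)$. Hence
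$$\Pi=(1-y)\sum_k|K^y_k\rangle\!\rangle\langle\!\langle K^y_k|$$
is a projector. For unit vectors $a$ and $b$,
$$\langle a\otimes b|\Pi|a\otimes b\rangle=(1-y)\sum_k|\langle b|K_k^y|\bar a\rangle|^2\le1-y.$$
So every separable state has weight at most $1-y$ on $\Pi$.

Let $x=E/(E+1)$ and $y=\eta x$. The input $\sqrt{1-x}\sum_lx^{l/2}|l,l\rangle$ has mean photon number $E$ on $A$. The operator $I\otimes K_k^\eta$ maps it to a multiple of $|K_k^y\rangle\!\rangle$. The output of $\mathcal L_\eta$ therefore has weight $1$ on $\Pi$, while the output of $\mathcal E$ is separable. Their distance in trace norm is at least $2y$. ∎

## Appendix C. Proof of Theorem 4

### C.1. Upper bound

The following lemma adapts the argmax rounding of Jeronimo, Wu and Xu [18] to states without permutation symmetry.

**Lemma C1.** *Let $\rho$ be a state of $CB_1\cdots B_N$ with $\dim C=d$. Then*
$$\inf_{\tilde\rho}\frac1N\sum_j\|\rho_{CB_j}-\tilde\rho_{CB_j}\|_1\le\sqrt{\frac{d-1}N},$$
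*where $\tilde\rho$ ranges over finite mixtures of fully product states.*

*Proof.* By truncation, we may assume that the $B_j$ are finite dimensional. Let $W_j$ be Hermitian contractions on $CB_j$, and put $W=\frac1N\sum_jW_j$. By the minimax theorem, it suffices to show that the largest eigenvalue $\lambda$ of $W$ exceeds its maximum over product vectors by at most $\sqrt{(d-1)/N}$.

Let $\Psi$ be an eigenvector for $\lambda$. Let $\phi=a\otimes b_1\otimes\dots\otimes b_N$ be a product of unit vectors that maximises $|\langle\phi|\Psi\rangle|$. Rescale $\Psi$ so that $\langle\phi|\Psi\rangle=1$. By stationarity, contracting $\Psi$ with all the $b_k$, $k\ne j$, gives
$$a\otimes b_j+\Gamma_j,\qquad\Gamma_j\in a^\perp\otimes b_j^\perp .$$

Take $a'\perp a$ and $b_j'\perp b_j$ with $\|a'\|=1$ and $\sum_j\|b_j'\|^2=1$. The vector $(a+sa')\otimes\bigotimes_j(b_j+tb_j')$ has norm $1+\frac12(|s|^2+|t|^2)$ to second order. To the same order, its overlap with $\Psi$ is
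$$1+\bar s\bar t\sum_j\langle a'\otimes b_j'|\Gamma_j\rangle+\bar t^{\,2}\gamma$$
for some constant $\gamma$. Apply maximality at $(s,t)=(\epsilon,\epsilon)$ and at $(i\epsilon,-i\epsilon)$, add the two inequalities, and let $\epsilon\to0$. The term in $\gamma$ cancels, leaving
$$\mathrm{Re}\sum_j\langle a'\otimes b_j'|\Gamma_j\rangle\le1.$$

Thus the vector $\bigoplus_j\Gamma_j\in a^\perp\otimes\bigoplus_jb_j^\perp$ has all its Schmidt coefficients at most $1$. There are at most $d-1$ of them, so $\sum_j\|\Gamma_j\|^2\le d-1$. Finally, by Cauchy–Schwarz,
$$\lambda=\langle\phi|W|\Psi\rangle=\langle\phi|W|\phi\rangle+\frac1N\sum_j\langle a\otimes b_j|W_j|\Gamma_j\rangle\le\langle\phi|W|\phi\rangle+\sqrt{\frac{d-1}N}.\qquad∎$$

Let $\Lambda$ arise from a Gaussian unitary and any environment state, with a single-mode input. Each $\Lambda_j$ turns a displacement of the input into a displacement of the output.

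Consider continuous-variable teleportation [19] with the resource state
$$|\Phi\rangle_{CA'}\propto\sum_{k=0}^{d-1}(d-k)\,|k,k\rangle .$$
Write $a,c,a'$ for the annihilation operators of $A,C,A'$. The protocol measures the normal operator $a-c^\dagger$ and displaces $A'$ by the outcome. It implements a channel $\mathcal N$ that applies a random displacement $e^{\alpha a^\dagger-\bar\alpha a}$, where $\alpha$ is distributed as $a'-c^\dagger$ in the state $\Phi$. Hence
$$\mathbb E|\alpha|^2=\|(a'-c^\dagger)\Phi\|^2=\frac{\sum_{k=1}^dk}{\sum_{k=1}^dk^2}=\frac3{2d+1}.$$

Let $\psi$ be a pure input, including a reference, with mean photon number at most $E$, where $E\geq1$. A displacement by $\alpha$ moves it in trace norm by at most
$$2\|(\alpha a^\dagger-\bar\alpha a)\psi\|\le2|\alpha|\sqrt{4E+2}\le2|\alpha|\sqrt{6E}.$$
Therefore $\|\mathcal N-\mathrm{id}\|_{\diamond E}\le6\sqrt{E/d}$.

Put $\rho=(\mathrm{id}\otimes\Lambda)(\Phi)$. By covariance, $\Lambda_j\circ\mathcal N$ can be implemented by attaching $\rho_{CB_j}$, measuring $a-c^\dagger$, and displacing $B_j$.

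Now replace $\rho$ by a mixture $\tilde\rho$ from Lemma C1, whose $C$ part is supported on the first $d$ Fock levels. The resulting channel changes in diamond norm by at most $\|\rho_{CB_j}-\tilde\rho_{CB_j}\|_1$. It has the form (2). Its outcome consists of the label of the mixture and the value of $a-c^\dagger$, so the POVM does not depend on $j$.

The infimum of the average error is thus at most $6\sqrt{E/d}+\sqrt{(d-1)/N}$. Choosing $d=\lceil6\sqrt{EN}\,\rceil$ bounds this by $2\sqrt6\,(E/N)^{1/4}<5(E/N)^{1/4}$. ∎

### C.2. Two tools for the lower bounds

The first tool is a standard Følner-type averaging argument. It allows us to design an environment state in any convenient representation of the commutation relations. For $k\in\mathbb Z^h$, write $u^k=u_1^{k_1}\cdots u_h^{k_h}$.

**Lemma C2.** *Let $u_1,\dots,u_h$ and $u_1',\dots,u_h'$ be two families of unitaries, each commuting up to scalar phases, with the same phases. Let $f(u)=\sum_lf_lu^l$ be a finite sum, let $\zeta'$ be a unit vector, and let $\varepsilon>0$. Then there are phases $z\in\mathbb T^h$ and a unit vector $\zeta$ such that*
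$$\mathrm{Re}\,\langle\zeta|f(z_1u_1,\dots,z_hu_h)|\zeta\rangle\le\mathrm{Re}\,\langle\zeta'|f(u')|\zeta'\rangle+\varepsilon.$$
*The vector $\zeta$ can be taken in any prescribed dense subspace.*

*Proof.* Fix a unit vector $\zeta_0$, and put
$$\Psi(z)=L^{-h/2}\sum_{k\in\{1,\dots,L\}^h}z^ku^k\zeta_0\otimes(u'^k)^\dagger\zeta'.$$
With respect to the Haar probability measure, $\int\|\Psi(z)\|^2dz=1$. The products $u^lu^k$ and $u'^lu'^k$ differ from $u^{k+l}$ and $u'^{k+l}$ by the same phase. This phase cancels between the two tensor factors, and so
$$\int\langle\Psi(z)|z^lu^l\otimes I|\Psi(z)\rangle\,dz=\langle\zeta'|u'^l|\zeta'\rangle\prod_{i=1}^h(1-|l_i|/L)_+ .$$
For large $L$, the required inequality therefore holds on average, with $\varepsilon/2$ in place of $\varepsilon$. It then holds for some $z$ and some eigenvector of the reduced state of $\Psi(z)$. The last claim follows by continuity. ∎

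The second tool is an entanglement witness. Let $\omega=e^{2\pi i/d}$, and let $\mathsf Z,\mathsf X$ be the clock and shift matrices on $\mathbb C^d$, so that $\mathsf{ZX}=\omega\mathsf{XZ}$. For $\xi=(k,l)\in\mathbb Z^2$, define the Fejér coefficients
$$c_d(\xi)=(1-|k|/d)_+\,(1-|l|/d)_+ .$$

**Lemma C3.** *Let $(U_C,V_C)$ and $(U_B,V_B)$ be pairs of unitaries, each satisfying $UV=\omega VU$. Then*
$$F=\frac1d\sum_{\xi=(k,l)}c_d(\xi)\,(U_C^kV_C^l)^\dagger\otimes U_B^kV_B^l$$
*is a Hermitian contraction, and its expectation in every separable state is nonnegative.*

*Proof.* For each pair, $U^d$ and $V^d$ commute with both $U$ and $V$. Dividing $U$ and $V$ by the principal $d$-th roots of $U^d$ and $V^d$ gives a clock and shift pair. The space thus factorises as $\mathbb C^d\otimes\mathcal K$, with
$$U=\mathsf Z\otimes e^{i\theta_1},\qquad V=\mathsf X\otimes e^{i\theta_2},$$
where $\theta_1,\theta_2$ are commuting self-adjoint operators on $\mathcal K$. They can be measured locally, so it suffices to treat them as numbers. Let $\theta\in\mathbb R^2$ be the difference between their values on $B$ and on $C$.

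Write $w(\xi)=\mathsf Z^k\mathsf X^l$. For $\eta\in\mathbb Z_d^2$, put
$$F_\eta=\frac1d\sum_{\xi\in\mathbb Z_d^2}\omega^{\eta\cdot\xi}\,w(\xi)^\dagger\otimes w(\xi).$$
Then $F_0$ is the swap, and each $F_\eta$ is the swap conjugated by a local Weyl operator. Each $F_\eta$ therefore has the stated properties. Fourier inversion gives
$$F=\sum_\eta P_\eta F_\eta,\qquad P_\eta=\frac1{d^2}\sum_{\xi\in\mathbb Z^2}c_d(\xi)\,e^{i\xi\cdot(\theta-2\pi\eta/d)}.$$
The $P_\eta$ are nonnegative because the Fejér kernel is. They sum to $1$ because $c_d$ vanishes on $d\mathbb Z^2\setminus\{0\}$. ∎

### C.3. Lower bounds

Set $d=N+1$ and $\kappa=\sqrt{2\pi/d}$. Let $g\ge0$ be a finitely supported function on $\mathbb Z^2$ with $\sum_\xi g(\xi)^2=1$. Define
$$\bar\xi=\sum_\xi g(\xi)^2\,\xi,\qquad E_g=\frac\pi d\sum_\xi g(\xi)^2\,|\xi-\bar\xi|^2,\qquad s_g=\sum_{\xi,\eta}g(\xi)g(\eta)\,c_d(\xi-\eta).$$
We claim that
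$$\Delta_N(E)\ge\frac{s_g}{dN}-\frac1N\qquad\text{whenever }E_g\le E.\tag{C1}$$

**The input.** Let $U_A=e^{i\kappa q}$ and $V_A=e^{i\kappa p}$, so that $U_AV_A=\omega^{-1}V_AU_A$. On the reference $C=\ell^2(\mathbb Z^2)$, define
$$U_C|k,l\rangle=|k+1,l\rangle,\qquad V_C|k,l\rangle=\omega^{-k}|k,l+1\rangle .$$
These satisfy $U_CV_C=\omega V_CU_C$. Hence $\hat U=U_C^{-1}\otimes U_A$ and $\hat V=V_C^{-1}\otimes V_A$ commute. For a coherent state $|\alpha\rangle$, put
$$|\psi\rangle=\sum_{\xi=(k,l)}g(\xi)\,\hat U^k\hat V^l\big(|0,0\rangle\otimes|\alpha\rangle\big).$$
The terms are orthogonal on $C$, so $\psi$ is a unit vector. Its marginal on $A$ is a mixture of coherent states on a square lattice of spacing $\kappa$. Choose $\alpha$ so that this mixture is centred. Its mean photon number is then $E_g$. Moreover,
$$\langle\psi|(U_C^kV_C^l)^\dagger\otimes U_A^kV_A^l|\psi\rangle=\omega^{-kl}\,\Gamma(\xi),\qquad\Gamma(\xi):=\sum_\eta g(\eta)g(\eta+\xi).\tag{C2}$$

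**The witnesses.** Observer $j$ uses $U_j=e^{i\kappa\sqrt Nq_j}$ and $V_j=e^{i\kappa\sqrt Np_j}$. Since $N\equiv-1\pmod d$, these satisfy $U_jV_j=\omega V_jU_j$. Let $F^{(j)}$ be the witness of Lemma C3 on $CB_j$.

By (5), $U_j=U_A\otimes u_j$ and $V_j=V_A\otimes v_j$, where $u_j=e^{i\kappa x_j}$ and $v_j=e^{i\kappa y_j}$. By (C2), the expectation of $\frac1N\sum_jF^{(j)}$ in the output equals $\mathrm{Tr}\,\sigma f$, where
$$f=\frac1{Nd}\sum_{j=1}^N\sum_{\xi=(k,l)}c_d(\xi)\,\Gamma(\xi)\,\omega^{-kl}\,u_j^kv_j^l .$$

**The environment.** By (6), the $u_j$ commute with one another, as do the $v_j$, and
$$u_jv_{j'}=\omega^{1-N\delta_{jj'}}\,v_{j'}u_j=\omega^{1+\delta_{jj'}}\,v_{j'}u_j.$$
The same relations hold on $(\mathbb C^d)^{\otimes(N+1)}$, with factors labelled $0,\dots,N$, for the operators
$$u_j'=\mathsf Z_0^{-1}\mathsf Z_j,\qquad v_j'=\mathsf X_0^{-1}\mathsf X_j.$$
Since $N+1=d$, this space contains a totally antisymmetric unit vector $\zeta'$. Its two-party marginals equal $(I-\mathrm{swap})/(d(d-1))$. For $\xi=(k,l)\not\equiv0\pmod d$, this gives
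$$\langle\zeta'|u_j'^kv_j'^l|\zeta'\rangle=-\frac{\mathrm{Tr}\,\mathsf Z^{-k}\mathsf X^{-l}\mathsf Z^k\mathsf X^l}{d(d-1)}=-\frac{\omega^{kl}}{d-1}.$$
Using $\Gamma(0)=1$ and $\sum_\xi c_d(\xi)\Gamma(\xi)=s_g$, we obtain
$$\langle\zeta'|f(u',v')|\zeta'\rangle=\frac1d\Big(1-\frac{s_g-1}{d-1}\Big)=\frac1N-\frac{s_g}{dN}.$$

By Lemma C2, some environment vector with finitely many photons gives a value at most $\varepsilon$ above this one, once the $u_j$ and $v_j$ are multiplied by suitable phases. We absorb these phases into $U_j$ and $V_j$, which leaves Lemma C3 applicable.

Each $(\mathrm{id}\otimes\mathcal E_j)(\psi)$ is separable. Hence $\|\Lambda_j^\sigma-\mathcal E_j\|_{\diamond E}$ is at least minus the expectation of $F^{(j)}$ in the output. Averaging over $j$ and letting $\varepsilon\to0$ proves (C1).

**The lower bound in (7).** Let $L=\min\{d,\lceil\sqrt{Ed/2}\,\rceil\}$, and let $g=1/L$ on an $L\times L$ square. Since $L^2-1\le3(L-1)^2$,
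$$E_g=\frac{\pi(L^2-1)}{6d}\le\frac{\pi E}4\le E.$$
Here $\Gamma=c_L\le c_d$, so
$$s_g\ge\sum_\xi c_L(\xi)^2=\Big(\frac{2L^2+1}{3L}\Big)^2\ge\frac49\min\Big\{\frac{Ed}2,\ d^2\Big\}.$$
The vacuum environment gives $\Delta_N(E)\ge1/N$ for $E\ge1$, by Proposition 3. Adding this to (C1) yields
$$2\Delta_N(E)\ge\frac{s_g}{dN}\ge\frac29\min\Big\{\frac EN,\ 1\Big\}.$$

**Proof of (8).** Let $\mathcal A=\{\xi:\sqrt d\le|\xi|\le d/\ln d\}$. Comparison with an integral gives
$$\Sigma:=\sum_{\xi\in\mathcal A}|\xi|^{-2}=(\pi+o(1))\ln d,\qquad\sum_{\xi\in\mathcal A}|\xi|^{-4}=O(1/d).$$
On $\mathcal A$, set
$$g(\xi)=\sqrt{\frac{Ed}{\pi\Sigma}}\ |\xi|^{-2}.$$
Then $\sum_{\mathcal A}g^2=O(1/\ln d)$, so for large $d$ we can place the remaining weight at the origin. This choice has $\bar\xi=0$ and $E_g=E$. Moreover, $c_d(\xi-\eta)=1-o(1)$ uniformly on the support of $g$. Therefore
$$s_g\ge(1-o(1))\,\frac{Ed\,\Sigma}\pi=(1-o(1))\,Ed\ln d,$$
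and (C1) gives (8). ∎

## Appendix D. Proof of Theorem 5

Now set $d=N-1\geq2$, and keep the notation $\omega,\mathsf Z,\mathsf X$ for this dimension. Assign each index $s\in\{1,\dots,Nr\}$ to an observer $j(s)$, giving $r$ indices to each. Attach a $d$-dimensional reference to every index. Let $C_j$ consist of the references assigned to observer $j$.

Let $b$ be a large multiple of $d$, and put
$$\alpha_s=2\pi b^s,\qquad\gamma_s=b^{-s}/d.$$
The product $\alpha_s\gamma_t=2\pi b^{s-t}/d$ lies in $2\pi\mathbb Z$ for $s>t$. It equals $2\pi/d$ for $s=t$, and it is at most $2\pi/(bd)$ for $s<t$.

Consider two families of unitaries:
$$u_s=e^{i\alpha_sx_{j(s)}},\quad v_s=e^{i\gamma_sy_{j(s)}}\qquad\text{on the environment},$$
$$\hat u_s=\mathsf Z_s\otimes e^{i\alpha_sq},\quad\hat v_s=\mathsf X_s\otimes e^{i\gamma_sp}\qquad\text{on }C_1\cdots C_NA.$$
Within each family, the operators of the same type commute. The remaining relations have the form
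$$u_sv_t=e^{-i\theta_{st}}v_tu_s,\qquad|\theta_{st}|\le2\pi/b.$$
For the first family this follows from (6), since the angle is $\alpha_s\gamma_t(N\delta_{j(s)j(t)}-1)$ modulo $2\pi$, and $N-1=d$. For the second family, the angle $2\pi/d$ at $s=t$ is cancelled by the clock and shift, and the other angles are $\alpha_s\gamma_t$ modulo $2\pi$.

Such relations are also realised on $Nr$ auxiliary modes, with quadratures $q'_s,p'_s$, by
$$u_s'=\exp\big(iq'_s/\sqrt b\big),\qquad v_t'=\exp\Big(i\sqrt b\sum_s\theta_{st}\,p'_s\Big).$$
The vacuum expectations of all these operators tend to $1$ as $b\to\infty$. Apply Lemma C2 to each family, with $f=\sum_s(2-u_s-v_s)$ and $\varepsilon=1/b$. We obtain an environment vector and an input vector, both with finitely many photons. Every member of the corresponding family, multiplied by a suitable phase, moves that vector by $o(1)$ in norm.

Let $\Psi$ be the pure output state of the splitter and the references. By (5),
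$$\hat u_s\otimes u_s=\mathsf Z_s\otimes e^{i\alpha_s\sqrt Nq_{j(s)}},\qquad\hat v_s\otimes v_s=\mathsf X_s\otimes e^{i\gamma_s\sqrt Np_{j(s)}}.$$
The second factors act on $B_{j(s)}$ alone. Taking products, we find that for each of the $D^2$ Weyl operators $w$ on $C_j$ there is a unitary $W$ on $B_j$ with
$$\|(w\otimes W)\Psi-\Psi\|=o(1).$$

Let $O_j$ denote all systems other than $C_j$ and $B_j$. The marginal $\Psi_{C_jO_j}$ is invariant under conjugation by each $w$, up to $o(1)$ in trace norm. Averaging over $w$ gives
$$\Big\|\Psi_{C_jO_j}-\frac ID\otimes\Psi_{O_j}\Big\|_1=o(1).$$
By Uhlmann's theorem, there is a channel on $B_j$ whose output has fidelity $1-o(1)$ with a maximally entangled state shared with $C_j$. For large $b$, this fidelity is at least $1-\varepsilon$ for all $j$. Here fidelity means the expectation of the projector onto the target state.

If $\Lambda_j^\sigma$ is replaced by a measure-and-prepare channel, the decoded state is separable, and the same fidelity is at most $1/D$. Hence
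$$\Delta_N(E)\ge2(1-\varepsilon-1/D)$$
whenever $E$ is at least the mean photon number of the input. Since $r$ and $\varepsilon$ are arbitrary and $\Delta_N(E)\le2$, the limit in Theorem 5 follows. ∎
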